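# A Short Convergence Proof for Federated Learning with Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper we give a short proof of the convergence theorem of Bastianello, Liu and Johansson for the federated algorithm Fed-PLT, covering *(i)* local training, *(ii)* partial participation, and *(iii)* additive errors. The original argument rests on the contraction rate of the Peaceman–Rachford splitting, an implicit function theorem, and a stochastic fixed point theorem. We replace them with one triangle inequality for a Euclidean ball and one second-moment identity. A constant in the original statement must be corrected: our theorem implies the stated convergence bound for penalties $\rho\ge1$, while for every $\rho<1$ that bound is false. We also show that the accompanying privacy bound is false in general, and prove it by a coupling argument in an explicit range of parameters.

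**Index Terms**—Federated learning, local training, partial participation, Rényi differential privacy.

## I. Introduction

In federated learning, agents train a common model by exchanging messages with a coordinator. Messages are costly, so agents take several optimization steps between exchanges, and only some agents take part in each exchange. One then has to show that these savings do not move the limit of the algorithm away from the optimum.

Bastianello, Liu and Johansson [1] answer this question for their algorithm Fed-PLT. Their main theorem [1, Prop. 2], supported by [1, Prop. 1, Lemma 7], states that the mean error decays geometrically on strongly convex composite problems, down to a level proportional to the noise. The objective of this paper is to prove it from first principles. Our contributions are the following.

1. We prove the convergence theorem for arbitrary convex regularizers, contractive local solvers, and unequal participation probabilities. The proof (Appendix A, with Lemmas 1 and 2) needs only monotonicity of subgradients and the textbook inequality (1). The errors may depend on the state, and their coefficient is smaller than in [1].
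2. We correct the statement. The matrix that governs the rate in [1] contains $\rho/(1+\rho\mu)$ where $1/(1+\rho\mu)$ is needed, $\mu$ being the strong convexity modulus. A two-agent example attains the corrected matrix exactly, and diverges for parameters that [1] certifies.
3. We examine the other principal claim of [1], a privacy bound uniform in time. Under its hypotheses the worst-case privacy loss can grow linearly in time, so the claim cannot be proved at full strength. We recover it, with the same constant, under additional conditions. The convergence proof does not depend on this part.

### A. Related works

Fed-PLT builds on the Peaceman–Rachford splitting, as does the earlier FedSplit [2]. The only convergence proof for Fed-PLT that we know is the one in [1], which imports the splitting rate from [3] and a stochastic Banach–Picard theorem from [4]. We keep from [1] the comparison of the local solver with the exact proximal point, and the $2\times2$ matrix in which the theorem is stated. Table I lists what is replaced.

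**Table I.** Ingredients of the two convergence proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Fixed point | splitting theory (cited) | explicit formula |
| Coordinator | proximal formula on a product space; nonexpansive reflections (cited) | one inner product |
| Proximal sensitivity | implicit function theorem (cited) | (8) at $t=0$ |
| Splitting rate | [3] (cited) | (8) at $t=1/2$ |
| Participation and errors | [4] (cited) | identity (9) |

The tools themselves are known. Reading an operator inequality as membership in a ball is the viewpoint of scaled relative graphs [5]. Condat and Richtárik [6] analyze Point-SAGA, which uses exact proximal steps, directly from (1). Norms weighted by inverse activation probabilities appear in [7], [8]. A recent direct analysis of the related method FedDyn, with prescribed local tolerances, is [9].

Turning to privacy, [1] adapts the diffusion analysis of [10]. We instead shift the noise so that two runs meet at the final time, an idea from [11]–[14]. Such amplification arguments have been applied to ADMM [15], [16] and to other federated methods [17]. The part specific to this paper is the recursion (10), which accounts for the dependence of the coordinator's messages on the data.

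*Notation:* Bold letters stack the agents' vectors, as in $\mathbf x=(x_1,\dots,x_N)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{prox}_{\rho f}(v)$ for the minimizer of $f+\|\cdot-v\|^2/(2\rho)$. A matrix is *stable* if its spectral radius is less than $1$. The moduli $\underline\lambda,\bar\lambda$ of [1] are written $\mu,L$. We set $0^0=1$.

## II. Preliminaries

### A. Convex analysis

Let $f$ be $\mu$-strongly convex and $L$-smooth. If $d=x-x'$ and $g=\nabla f(x)-\nabla f(x')$, then [18, Thm. 2.1.12]

$$\langle g-\mu d,\;g-Ld\rangle\le0. \tag{1}$$

**Lemma 1 (Ball).** *If $\langle a-\alpha b,\,a-\beta b\rangle\le0$ with $\alpha,\beta\in\mathbb R$, then for every $t\in\mathbb R$*

$$\|a-tb\|\le\max\{|\alpha-t|,|\beta-t|\}\,\|b\|.$$

*Proof.* The hypothesis says $\|a-\frac{\alpha+\beta}2b\|\le\frac{|\alpha-\beta|}2\|b\|$. Add $|\frac{\alpha+\beta}2-t|\,\|b\|$ and use the triangle inequality. ∎

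### B. Differential privacy

The following is used only for Section V. For $\lambda>1$, the Rényi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int(dP/dQ)^\lambda dQ$. An output is *$(\lambda,\varepsilon)$-RDP* if its laws under any two neighboring datasets have divergence at most $\varepsilon$ [19].

We use three standard facts [20]. Applying one map to both laws does not increase $D_\lambda$. The divergence is jointly lower semicontinuous under weak convergence on $\mathbb R^n$. Finally,

$$D_\lambda\big(\mathcal N(a,s^2I)\,\|\,\mathcal N(b,s^2I)\big)=\frac{\lambda\|a-b\|^2}{2s^2}. \tag{2}$$

## III. Problem Formulation

### A. Problem

The $N$ agents seek $\bar x=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^Nf_i(x)+h(x)$.

**Assumption 1 (Costs).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. The function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

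This assumption holds throughout. The function $f(\mathbf x)=\sum_if_i(x_i)$ has the same moduli $\mu,L$.

### B. Algorithm

Fix $\rho>0$. With all agents active and no errors, one round of Fed-PLT [1, Alg. 1] maps $(\mathbf x,\mathbf z)$ to $(\mathbf x^+,\mathbf z^+)$ as follows:

$$
\begin{aligned}
&y=\operatorname{prox}_{\rho h/N}\Big(\tfrac1N\textstyle\sum_iz_i\Big),\qquad v_i=2y-z_i,\\
&\mathbf x^+\approx\operatorname{prox}_{\rho f}(\mathbf v),\qquad \mathbf z^+=2\mathbf x^+-\mathbf v.
\end{aligned}\tag{3}
$$

The approximation $\mathbf x^+$ is computed by local solvers started at $\mathbf x$.

**Assumption 2 (Local training).** For some $\theta\in[0,1)$ and all $\mathbf x,\mathbf v$,

$$\|\mathbf x^+-\operatorname{prox}_{\rho f}(\mathbf v)\|\le\theta\,\|\mathbf x-\operatorname{prox}_{\rho f}(\mathbf v)\|.$$

This includes the solvers of [1, Prop. 1], which are $\theta$-contractions fixing the proximal point. The basic example is $N_{\rm e}$ steps of gradient descent,

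$$\mathbf w^{\ell+1}=\mathbf w^\ell-\gamma\Big(\nabla f(\mathbf w^\ell)+\tfrac1\rho(\mathbf w^\ell-\mathbf v)\Big),\qquad \mathbf w^0=\mathbf x,\quad\mathbf x^+=\mathbf w^{N_{\rm e}}, \tag{4}$$

with $0<\gamma<2/(L+1/\rho)$. By (1) and Lemma 1 with $t=1/\gamma-1/\rho$, each step contracts by

$$\chi=\max\{|1-\gamma(\mu+1/\rho)|,\;|1-\gamma(L+1/\rho)|\}<1,$$

so $\theta=\chi^{N_{\rm e}}$.

In round $k$ of the stochastic algorithm, an active agent moves to $(x_{i,k}^+,z_{i,k}^+)+e_{i,k}$, where $e_{i,k}$ is an error. An inactive agent keeps its state.

**Assumption 3 (Stochastic set-up).** Conditionally on $(\mathbf x_k,\mathbf z_k,\mathbf e_k)$, agent $i$ is active in round $k$ with probability $p_i>0$. Moreover, $\mathbb E\|\mathbf e_k\|\le\nu$.

This is weaker than the model of [1], in which activations and errors are independent i.i.d. sequences. We write $\underline p=\min_ip_i$ and $\bar p=\max_ip_i$.

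## IV. Convergence Analysis

We first bound the effect of one round, and then state the convergence theorem.

### A. Contraction of one round

**Lemma 2 (Coordinator).** *The map $\mathbf z\mapsto\mathbf v$ in (3) is $1$-Lipschitz.*

*Proof.* The point $y$ is characterized by $\sum_i(z_i-y)\in\rho\,\partial h(y)$. Let tildes denote differences between two inputs. Monotonicity of $\partial h$ gives $\|\tilde{\mathbf z}\|^2-\|\tilde{\mathbf v}\|^2=4\langle\tilde y,\sum_i(\tilde z_i-\tilde y)\rangle\ge0$. ∎

Define $\bar{\mathbf x}=(\bar x,\dots,\bar x)$ and $\bar{\mathbf z}=\bar{\mathbf x}-\rho\nabla f(\bar{\mathbf x})$, and let

$$c=\frac1{1+\rho\mu},\qquad c'=\frac1{1+\rho L},\qquad\zeta=\max\{|2c-1|,|2c'-1|\}<1.$$

These are the same $\bar{\mathbf z}$ and $\zeta$ as in [1].

**Lemma 3 (One round).** *Under Assumption 2, componentwise,*

$$
\begin{bmatrix}\|\mathbf x^+-\bar{\mathbf x}\|\\ \|\mathbf z^+-\bar{\mathbf z}\|\end{bmatrix}
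\le S\begin{bmatrix}\|\mathbf x-\bar{\mathbf x}\|\\ \|\mathbf z-\bar{\mathbf z}\|\end{bmatrix},
\qquad
S=\begin{bmatrix}\theta&(1+\theta)c\\2\theta&\zeta+2\theta c\end{bmatrix}.
$$

*Proof.* See Appendix A-A. ∎

### B. Convergence results

Let $E_k=\|(\mathbf x_k-\bar{\mathbf x},\mathbf z_k-\bar{\mathbf z})\|$. For $\omega>0$, let $S_\omega=\operatorname{diag}(\omega,1)\,S\operatorname{diag}(1/\omega,1)$.

**Proposition 1 (Convergence).** *Let Assumptions 1–3 hold, and set $\sigma=\max_i\sqrt{1-p_i+p_i\|S\|^2}$. Then, for all $k$,*

$$\mathbb E[E_k]\le\sqrt{\frac{\bar p}{\underline p}}\;\Big(\sigma^k\,\mathbb E[E_0]+\sqrt{\underline p}\;\nu\sum_{j=0}^{k-1}\sigma^j\Big). \tag{5}$$

*If $\|S\|<1$, then $\sigma=\sqrt{1-\underline p+\underline p\|S\|^2}<1$. The bound also holds with $S_\omega$ in place of $S$, if its right-hand side is multiplied by $\max\{\omega,1/\omega\}$.*

*Proof.* See Appendix A-B. ∎

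The next result shows that stability of $S$ suffices for geometric convergence, and that it can always be arranged.

**Lemma 4 (Choice of parameters).** *The matrix $S$ is stable if and only if*

$$4\theta c<(1-\theta)(1-\zeta),$$

*and in that case $\|S_\omega\|<1$ for some $\omega>0$. For the solver (4), $S$ is stable for all large $N_{\rm e}$. If $\rho\ge L/\mu^2$, then also $\|S\|<1$ for all large $N_{\rm e}$.*

*Proof.* See Appendix A-C. ∎

### C. Discussion

*1) Relation to the original statement.* The bound of [1, Prop. 2] is (5) without the factor $\sqrt{\underline p}$ in front of $\nu$, and with $\sigma^2=1-\underline p+\underline p\|S^\circ\|^2$. Here $S^\circ$ is $S$ with $c$ replaced by $\rho c$ and $\zeta$ unchanged. The norm $\|S^\circ\|$ serves there as a contraction constant, so the derivation requires $\|S^\circ\|<1$. For $\rho\ge1$ we have $0\le S\le S^\circ$ entrywise, and Proposition 1 implies that bound.

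The hypothesis written in [1, Prop. 1] is only that $S^\circ$ is stable, which allows $\|S^\circ\|>1$. The printed bound then grows exponentially. In that case we prove a decaying bound in its place, using the weighted form of Proposition 1 and Lemma 4.

Also, [1, Prop. 1] is worded as a contraction between arbitrary points. Its proof establishes only an estimate relative to the fixed point, as in Lemma 3, and only that estimate is needed.

*2) The corrections are necessary.* Take $N=2$, $n=1$, $h=0$, and $f_i(x)=\mu x^2/2$ with $\rho\mu\le1$. Use one gradient step with $\gamma(\mu+1/\rho)=1+\theta$, so that $\chi=\theta$ and $\zeta=2c-1$. For $X=x_1-x_2$ and $Z=z_1-z_2$, equations (3) and (4) give $X^+=-\theta X-(1+\theta)cZ$ and $Z^+=2X^++Z$. That is,

$$\begin{bmatrix}X^+\\Z^+\end{bmatrix}=-S\begin{bmatrix}X\\Z\end{bmatrix}. \tag{6}$$

Thus both the norm and the spectral radius of $S$ are attained.

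For $\rho=1/2$, $\mu=2$, $\theta=2/5$ we obtain

$$S=\begin{bmatrix}0.4&0.7\\0.8&0.4\end{bmatrix},\qquad S^\circ=\begin{bmatrix}0.4&0.35\\0.8&0.2\end{bmatrix}.$$

The squared entries of $S^\circ$ sum to $0.9625$, so $\|S^\circ\|<1$ and [1] predicts geometric convergence. However, $S$ has the eigenvalue $0.4+\sqrt{0.56}>1$, and the iterates diverge along its eigenvector.

The same happens for every $\rho<1$. With $\mu=1/\rho$ and $\theta=1/3$, the positive matrix $S$ has norm and spectral radius $1$, so $S^\circ=S\operatorname{diag}(1,\rho)$ has norm less than $1$. A slight increase of $\theta$ makes $S$ unstable and keeps $\|S^\circ\|<1$.

Finally, $\rho=1$, $\mu=1/9$, $\theta=0$ gives a stable $S=S^\circ$ with $\|S\|^2=1.45$. Stability alone therefore does not make a round contractive in the Euclidean norm.

*3) Accelerated local training.* Let $\kappa=(L+1/\rho)/(\mu+1/\rho)$ and $\mathbf p=\operatorname{prox}_{\rho f}(\mathbf v)$. The gradient iterates $\mathbf u^\ell$ of Nesterov's method satisfy $\|\mathbf u^\ell-\mathbf p\|^2\le(1+\kappa)(1-\kappa^{-1/2})^\ell\|\mathbf x-\mathbf p\|^2$, by [18, Thm. 2.2.3]. The output used in [1] is $(1+\beta)\mathbf u^{N_{\rm e}}-\beta\mathbf u^{N_{\rm e}-1}$ with $0\le\beta<1$. Hence our results apply with

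$$\theta=3\sqrt{1+\kappa}\,(1-\kappa^{-1/2})^{(N_{\rm e}-1)/2}$$

once this is less than $1$. This is the counterpart of [1, Prop. 3]. We do not use the solver constant printed there, because its derivation bounds squared distances.

*4) Noisy local training.* Add independent $\mathcal N(0,2\gamma\tau^2I)$ noise $\mathbf t^\ell$ to each step of (4). As in [1], this moves $\mathbf x^+$ by at most $\sum_\ell\chi^{N_{\rm e}-1-\ell}\|\mathbf t^\ell\|$, and $\mathbf z^+$ by twice as much. These errors depend on the state, which Assumption 3 allows. So (5) holds with $\nu=\tau\sqrt{10nN\gamma}\,(1-\chi^{N_{\rm e}})/(1-\chi)$. Under full participation this is the accuracy bound [1, Cor. 1] with the corrected matrix.

## V. Privacy Analysis

In this section all agents are active and use noisy local training. The initial state is independent of the data and of the noise. Neighboring datasets give costs $f,f'$ that satisfy Assumption 1 and $\|\nabla f-\nabla f'\|\le\Delta$ everywhere. Thus $\Delta$ is the sensitivity in [1, Assumption 3].

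Set $T=\gamma KN_{\rm e}$. For $x_{i,0}\sim\mathcal N(0,2\tau^2I/\mu)$ and any $\gamma<2/(L+1/\rho)$, [1, Prop. 4] asserts that $\mathbf x_K$ is $(\lambda,\varepsilon)$-RDP with

$$\varepsilon=\frac{\lambda\Delta^2}{\mu\tau^2}\big(1-e^{-\mu T/2}\big). \tag{7}$$

Its proof treats $\mathbf v$ as common to the two runs, although $\mathbf v$ depends on the data.

**Proposition 2 (Unbounded privacy loss).** *For each $K\ge2$ there is an instance of these hypotheses, with $h=0$ and $\rho=\mu=\Delta=1$, for which the two laws of $\mathbf x_K$ have divergence at least $\lambda(K-1)^2/(55K\tau^2)$. The instance can be chosen with $\|S\|<1$.*

*Proof.* See Appendix B-A. ∎

Hence no constant multiple of (7) holds in general. The bound does hold under further conditions.

**Proposition 3 (Privacy).** *The state $(\mathbf x_K,\mathbf z_K)$ is always $(\lambda,\lambda\Delta^2T/(4\tau^2))$-RDP. Suppose in addition that*

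$$\rho\le\frac2{L+\mu},\qquad\gamma\le\frac2{L+\mu+2/\rho},\qquad\vartheta:=\frac{3\theta}{(1-\theta)(1-\zeta)}<1,$$

*where $\theta=\chi^{N_{\rm e}}$. Then, for every $K$, it is also $(\lambda,\varepsilon)$-RDP with*

$$\varepsilon=\frac{\lambda\Delta^2}{2\mu\tau^2(1-\vartheta)^2}.$$

*If moreover $\vartheta\le1/6$, then (7) holds for every $K$.*

*Proof.* See Appendix B-B. ∎

For example, $\rho=2/(L+\mu)$ and $\gamma=1/(L+\mu)$ give $\chi<1/2$ and $1-\zeta\ge\mu/L$. Then $N_{\rm e}\ge\log_2(19L/\mu)$ local steps suffice for (7).

## Appendix A: Proofs of Section IV

### A. Proof of Lemma 3

Optimality of $\bar x$ means $\sum_i(\bar z_i-\bar x)\in\rho\,\partial h(\bar x)$. So at $\bar{\mathbf z}$ the coordinator returns $y=\bar x$, and $\bar{\mathbf v}=\bar{\mathbf x}+\rho\nabla f(\bar{\mathbf x})$. Let hats denote deviations from the barred values. Then $\hat{\mathbf z}^+=2\hat{\mathbf x}^+-\hat{\mathbf v}$, and $\|\hat{\mathbf v}\|\le\|\hat{\mathbf z}\|$ by Lemma 2.

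The vector $\mathbf a=\operatorname{prox}_{\rho f}(\mathbf v)-\bar{\mathbf x}$ satisfies $\hat{\mathbf v}-\mathbf a=\rho\big(\nabla f(\bar{\mathbf x}+\mathbf a)-\nabla f(\bar{\mathbf x})\big)$. Therefore (1), multiplied by $\rho^2cc'$, reads

$$\langle\mathbf a-c\hat{\mathbf v},\;\mathbf a-c'\hat{\mathbf v}\rangle\le0.$$

For every real $t$ we now have

$$
\begin{aligned}
\|\hat{\mathbf x}^+-t\hat{\mathbf v}\|
&\overset{(i)}\le\theta\|\hat{\mathbf x}\|+\theta\|\mathbf a\|+\|\mathbf a-t\hat{\mathbf v}\|\\
&\overset{(ii)}\le\theta\|\hat{\mathbf x}\|+\big(\theta c+\max\{|c-t|,|c'-t|\}\big)\|\hat{\mathbf z}\|,
\end{aligned}\tag{8}
$$

where (i) uses Assumption 2 and (ii) uses Lemma 1. The case $t=0$ is the first row of the claim. The case $t=1/2$, doubled, is the second. ∎

### B. Proof of Proposition 1

We treat a general $\omega$; the case $\omega=1$ is (5). Let $d_k=(\omega\hat{\mathbf x}_k,\hat{\mathbf z}_k)$ and $d_k^+=(\omega\hat{\mathbf x}_k^+,\hat{\mathbf z}_k^+)$, and let $e'_k$ be $\mathbf e_k$ scaled in the same way. Lemma 3 gives $\|d_k^+\|\le\|S_\omega\|\,\|d_k\|$. If $U_k$ projects onto the blocks of the active agents, then

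$$d_{k+1}=\big[(I-U_k)d_k+U_kd_k^+\big]+U_ke_k'.$$

Put $\|d\|_p^2=\sum_i\|d_i\|^2/p_i$, where $d_i$ is the block of agent $i$. Let $\mathbb E_k$ denote expectation given $(\mathbf x_k,\mathbf z_k,\mathbf e_k)$. Then

$$\mathbb E_k\big\|(I-U_k)d_k+U_kd_k^+\big\|_p^2=\sum_i\frac{1-p_i}{p_i}\|d_{i,k}\|^2+\|d_k^+\|^2, \tag{9}$$

which is at most $\sigma^2\|d_k\|_p^2$. Likewise, $\mathbb E_k\|U_ke_k'\|_p^2=\|e_k'\|^2$. The triangle and Jensen inequalities give

$$\mathbb E\|d_{k+1}\|_p\le\sigma\,\mathbb E\|d_k\|_p+\max\{1,\omega\}\,\nu.$$

Iterate this, and use

$$\frac{\min\{1,\omega\}}{\sqrt{\bar p}}E_k\le\|d_k\|_p\le\frac{\max\{1,\omega\}}{\sqrt{\underline p}}E_k.\qquad∎$$

### C. Proof of Lemma 4

The characteristic polynomial of $S$ is nonpositive at $\theta$, so its roots are real and the smaller is at most $\theta<1$. The trace is nonnegative, so the larger root is the spectral radius. Hence $S$ is stable exactly when

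$$\det(I-S)=(1-\theta)(1-\zeta)-4\theta c>0.$$

If $\theta>0$, the choice $\omega^2=2\theta/((1+\theta)c)$ makes $S_\omega$ symmetric, so its norm is the spectral radius of $S$. If $\theta=0$, then $\|S_\omega\|^2=\omega^2c^2+\zeta^2<1$ for small $\omega$.

As $N_{\rm e}\to\infty$ we have $\theta\to0$, so $S$ becomes stable and $\|S\|^2\to c^2+\zeta^2$. For $\rho\ge L/\mu^2$ this limit is less than $1$, because $\rho L\ge\rho\mu\ge1$ and

$$1-\zeta^2=\frac{4\rho L}{(1+\rho L)^2}\ge\frac1{\rho L}\ge\frac1{(\rho\mu)^2}>c^2.\qquad∎$$

## Appendix B: Proofs of Section V

### A. Proof of Proposition 2

Take $N=2$, $n=N_{\rm e}=1$, $h=0$, $\rho=1$ and $\gamma=2/3$. Each agent holds one record $\xi\in\{0,1\}$, with loss $x^2/2+\xi\phi(x)$. Here $\phi'(x)$ is $4x/B$ clipped to $[-1,1]$, and $B>4$. Thus $\mu=\Delta=1$, $L=1+4/B$, and $\gamma<2/(L+1)$.

Agent 2 holds the record $0$, and the two datasets differ in the record $\xi$ of agent 1. Start from $z_{1,0}=-z_{2,0}=B$ and independent $x_{i,0}\sim\mathcal N(0,2\tau^2)$.

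The differences $X_k,Z_k$ follow (6), with the matrix $\frac13\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ in the role of $S$ and the added input $(b_k,2b_k)$, where $b_k=t_{1,k}-t_{2,k}-\frac23\xi\phi'(x_{1,k})$. Diagonalizing gives

$$X_K=\big((-1)^K-3^{-K}\big)B+\frac{(-1)^K+3^{-K}}2X_0+\sum_{k<K}\alpha_{K-1-k}\,b_k,$$

where $\alpha_j=(3(-1)^j-3^{-j})/2$. Note that $1\le(-1)^j\alpha_j\le5/3$.

Fix the noise and $\mathbf x_0$, and let $B\to\infty$. The dynamics are linear apart from the bounded term $\phi'$, so $x_{1,k}/B\to((-1)^k-3^{-k})/2$. For $k\ge1$ this limit has modulus at least $4/9>1/4$. Hence $\phi'(x_{1,k})\to(-1)^k$ for $k\ge1$, while $\phi'(x_{1,0})\to0$.

It follows that $X_K-((-1)^K-3^{-K})B$ has a Gaussian limit for each value of $\xi$. The two means differ by at least $\frac23(K-1)$. The common variance is at most $4\tau^2+\frac{25}9\cdot\frac83K\tau^2\le12K\tau^2$. By (2), the limits have divergence at least $\lambda(K-1)^2/(54K\tau^2)$. Lower semicontinuity and data processing give the claim for large $B$.

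For fixed $K$, the limits of $x_{1,k}/B$, and hence the limiting means and variance, are continuous in $\gamma$ near $2/3$. So the claim persists for $\gamma$ slightly below $2/3$. For such $\gamma$ we have $\theta\to2\gamma-1<1/3$ and $\zeta\to0$ as $B\to\infty$, which gives $\|S\|<1$ for large $B$. ∎

### B. Proof of Proposition 3

*1) Shifting the noise.* Index the local steps of all rounds by $j$. From the same initial state, run the algorithm for $f'$ with noise $\mathbf t_j$, and for $f$ with noise $\mathbf t_j+\boldsymbol\eta_j$. Each shift $\boldsymbol\eta_j$ will depend only on the initial state and on earlier noise, with $\|\boldsymbol\eta_j\|\le a_j$ for deterministic $a_j$.

The initial state and the earlier shifted noises determine the earlier unshifted ones, and hence $\boldsymbol\eta_j$. So the $j$-th shifted noise is conditionally $\mathcal N(\boldsymbol\eta_j,2\gamma\tau^2I)$. Integrating from the last step to the first with (2), as in Rényi composition [19], bounds the divergence of the shifted input from the unshifted input by

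$$\frac{\lambda}{4\gamma\tau^2}\sum_ja_j^2.$$

Suppose that the two runs end in the same state. Then the algorithm for $f$ maps the shifted input to the output for $f'$, and the unshifted input to the output for $f$. The same bound therefore holds for the two outputs. The roles of $f$ and $f'$ are symmetric.

Cancelling the gradient difference at every step keeps the runs equal, with $a_j=\gamma\Delta$. This proves the first claim.

*2) One local step.* Under the additional conditions, $\chi=1-\gamma(\mu+1/\rho)$ and $\zeta=(1-\rho\mu)/(1+\rho\mu)$. In particular, $(1-\chi)(1-\zeta)=2\gamma\mu$.

Let tildes denote the run for $f$ minus the run for $f'$. Within a round, set $\mathbf s^\ell=2\tilde{\mathbf w}^\ell-\tilde{\mathbf v}$, so that $\mathbf s^{N_{\rm e}}$ is the next $\tilde{\mathbf z}$. With $m=(L+\mu)/2$, (1) and Lemma 1 show that the two gradients differ by $m\tilde{\mathbf w}^\ell+\boldsymbol\delta$, where

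$$\|\boldsymbol\delta\|\le\tfrac{L-\mu}4\big(\|\mathbf s^\ell\|+\|\tilde{\mathbf v}\|\big)+\Delta.$$

The common noise cancels, and (4) gives

$$\mathbf s^{\ell+1}-2\boldsymbol\eta^\ell=(1-\gamma m-\gamma/\rho)\,\mathbf s^\ell+\gamma(1/\rho-m)\,\tilde{\mathbf v}-2\gamma\boldsymbol\delta.$$

The conditions on $\gamma$ and $\rho$ make the first two coefficients nonnegative. Therefore

$$\|\mathbf s^{\ell+1}-2\boldsymbol\eta^\ell\|\le\chi\|\mathbf s^\ell\|+(1-\chi)\Big(\zeta\|\tilde{\mathbf v}\|+(1-\zeta)\frac\Delta\mu\Big). \tag{10}$$

*3) Making the runs meet.* Let $R=\Delta/(\mu(1-\vartheta))$. Define $R_k=R(1-\zeta^{K-1-k})$ for $0\le k<K$, and $R_K=0$. Put

$$g_k=\zeta R_k+(1-\zeta)R-R_{k+1}.$$

Then $g_k=R(1-\zeta^2)\zeta^{K-2-k}$ for $k\le K-2$, and $g_{K-1}=(1-\zeta)R$. Hence $\sum_kg_k^2\le2(1-\zeta)R^2$.

We choose the shifts so that $\|\tilde{\mathbf z}_k\|\le R_k$ for all $k$. This holds at $k=0$. Suppose that it holds up to round $k$. Lemma 2 gives $\|\tilde{\mathbf v}_k\|\le R_k$. It also gives $\|\mathbf s^0\|\le3R$, since $\mathbf s^0=\tilde{\mathbf z}_k+\tilde{\mathbf v}_{k-1}-\tilde{\mathbf v}_k$ for $k\ge1$ and $\mathbf s^0=0$ for $k=0$.

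For $0\le\ell\le N_{\rm e}$, consider the nonnegative radii

$$r_\ell=R_{k+1}+g_k\big(1-\chi^{N_{\rm e}-\ell}\big)+3R\,\frac{\chi^\ell-\theta}{1-\theta},$$

which satisfy $r_0\ge3R$ and $r_{N_{\rm e}}=R_{k+1}$. The definition of $R$ gives

$$\zeta R_k+(1-\zeta)\frac\Delta\mu=R_{k+1}+g_k-\frac{3R\theta}{1-\theta}.$$

So if $\|\mathbf s^\ell\|\le r_\ell$, the right-hand side of (10) is at most $r_{\ell+1}+g_k(1-\chi^2)\chi^{N_{\rm e}-1-\ell}$.

Choose $\boldsymbol\eta^\ell$ so that $\mathbf s^{\ell+1}$ is the projection of its unshifted value onto the centered ball of radius $r_{\ell+1}$. This choice does not involve the current noise, and

$$\|\boldsymbol\eta^\ell\|\le\tfrac12g_k(1-\chi^2)\chi^{N_{\rm e}-1-\ell}.$$

At the end of the round, $\|\tilde{\mathbf z}_{k+1}\|\le R_{k+1}$, which completes the induction.

Since $R_{K-1}=R_K=0$, we get $\tilde{\mathbf z}_K=0$ and $2\tilde{\mathbf x}_K=\tilde{\mathbf z}_K+\tilde{\mathbf v}_{K-1}=0$. The runs meet, and

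$$\sum_ja_j^2\le\tfrac14(1-\chi^2)\sum_kg_k^2\le(1-\chi)(1-\zeta)R^2=2\gamma\mu R^2.$$

By step 1, this proves the second claim.

*4) Comparison with (7).* If $\mu T\le3$, concavity and $1-e^{-3/2}>3/4$ give $\mu T/4\le1-e^{-\mu T/2}$, so the first claim implies (7). If $\mu T>3$ and $\vartheta\le1/6$, the second claim implies (7), because $1/(2(1-\vartheta)^2)\le18/25<3/4$. ∎
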